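# THE RANGE OF THE RESOLVENT PARAMETERS IN MODIFIED FORWARD-BACKWARD SPLITTING METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be $\alpha$-inverse strongly monotone and $B$ maximal monotone in a Hilbert space, and let $A+B$ have a zero. Anh and Hoai solve a variational inequality over these zeros by a method with two forward-backward steps per iteration, whose resolvent parameters $c$ and $r_k$ lie in $(0,\alpha)$. We find the exact range of these parameters for strongly monotone Lipschitz variational inequalities, under the usual conditions on weights and errors. For $c\ne2\alpha$, the method converges strongly whenever $(c-\alpha)^2+(r_k-\alpha)^2\le2\alpha^2$ for all $k$, and every constant pair outside this disc gives divergence for a problem in the plane. The case $c=2\alpha$ is also settled. If the step with parameter $c\in(0,2\alpha)$ is made $m$ times per iteration, the best upper bound for $r_k$ that is valid for all problems has exact order $m^{2/5}$. For problems with $B=0$, the order is $m^{1/2}$.

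**Key words:** Forward-backward splitting · resolvent parameter · long steps · variational inequality · strong convergence.

**AMS Mathematics Classification:** 47H05, 47J25, 65K15.

## 1. Introduction

We are concerned with the inclusion

$$0\in(A+B)p \tag{1.1}$$

in a real Hilbert space $H$. Here $B$ is maximal monotone and $A:H\to H$ is $\alpha$-inverse strongly monotone, that is, $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ with $\alpha>0$. The solution set $\Gamma$ is assumed to be nonempty. Given an $\eta$-strongly monotone and Lipschitz continuous operator $F:H\to H$, we seek the unique $p_*\in\Gamma$ with

$$\langle Fp_*,p_*-p\rangle\le0\quad\forall p\in\Gamma. \tag{1.2}$$

These assumptions are in force throughout.

The forward-backward method, which goes back to Passty [13], iterates the operators $T_r=(I+rB)^{-1}(I-rA)$. Takahashi, Wong and Yao [14] obtained strong convergence of its Halpern version

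$$x^{k+1}=t_ku+(1-t_k)T_{r_k}x^k \tag{1.3}$$

when $0<\varepsilon\le r_k\le2\alpha$, both parameter sequences have bounded variation, and

(t) $t_k\in(0,1)$, $t_k\to0$ and $\sum_k t_k=\infty$.

Buong and Hoai [7] allowed summable $r_k$ by using $k$ forward-backward steps in the $k$th iteration. Building on Yamada's hybrid steepest-descent method [16], Anh and Hoai [2] reduced the number of steps to two:

$$x^{k+1}=T_{r_k}T_c\big(x^k-t_kFx^k+e^k\big), \tag{1.4}$$

where the errors satisfy

(e) $\sum_k\|e^k\|<\infty$ or $\|e^k\|/t_k\to0$.

Their main result [2, Theorem 3.1 and Remark 1.1] gives $x^k\to p_*$ under (t), (e) and

(r) $c,r_k\in(0,\alpha)$.

It also requires $F$ to be $\tilde\gamma$-strictly pseudocontractive with $\eta+\tilde\gamma>1$, which implies our Lipschitz assumption.

Arguments based on nonexpansive operators stop at $r=2\alpha$. Parameters in $(0,4\alpha)$ are covered by Giselsson [8], Bartz, Dao and Phan [4], and Aragón-Artacho and Torregrosa-Belén [3], but beyond $2\alpha$ the step must then be under-relaxed. Unrelaxed long steps are known in convex minimization: see Altschuler and Parrilo [1] and Grimmer, Shu and Wang [9] for gradient descent, and Bok and Altschuler [6] for the proximal gradient method. Those proofs use function values, which are not available for (1.1).

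In this paper, we determine how long the unrelaxed steps can be in (1.4) and in its extension

$$x^{k+1}=T_{r_k}T_c^{\,m}\big(x^k-t_kFx^k+e^k\big), \tag{1.5}$$

where $m\ge1$ is fixed. For $m=1$ and $c\neq2\alpha$, condition (r) can be replaced by the requirement that each $r=r_k$ satisfy

$$(c-\alpha)^2+(r-\alpha)^2\le2\alpha^2. \tag{1.6}$$

This is the disc circumscribed about the classical square $[0,2\alpha]^2$, and no pair of positive parameters can be added to it. For example, with $c=\alpha$, any sequence in $(0,(1+\sqrt2)\alpha]$ may be used.

For general $m$ and $0<c<2\alpha$, the best upper bound for $r_k$ has order $\alpha m^{2/5}$, with constants depending on $c/\alpha$. Thus arbitrarily large parameters become possible as $m$ grows. For large $m$, the bound is smaller than the one for $B=0$, which we compute exactly. To our knowledge, neither the disc nor the exponent $2/5$ has been obtained before for (1.1).

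Section 2 contains the estimates and a convergence criterion. The two theorems are proved in Section 3 and illustrated in Section 4.

## 2. Preliminaries

**Definition 2.1** Fix $\alpha>0$. Let $c>0$ and $\emptyset\ne\mathcal R\subset(0,\infty)$. The pair $(c,\mathcal R)$ is *$m$-admissible* if (1.5) converges strongly to $p_*$ for all $H,A,B,F$ as in Section 1, all $x^1\in H$, all sequences with (t) and (e), and every sequence $\{r_k\}\subset\mathcal R$.

Replace $A$, $B$ and $F$ by $\alpha(A(\cdot+p_*)-Ap_*)$, $\alpha(B(\cdot+p_*)+Ap_*)$ and $F(\cdot+p_*)$, and divide all resolvent parameters by $\alpha$. This only translates the iterates. In this section and in all proofs, we may therefore assume that

$$\alpha=1,\qquad p_*=0,\qquad A0=0\in B0. \tag{2.1}$$

Then $T_r0=0$ and $A$ is nonexpansive. We write

$$q(r)=r(2-r),\qquad \rho(x)=\|x-T_1x\|,\qquad b_r(x)=\frac{x-T_rx}{r}-Ax\in BT_rx.$$

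Note that $\rho(x)=0$ exactly when $x\in\Gamma$. The letter $C$ denotes a positive constant that may change from line to line.

**Lemma 2.1** (*see* [15]) *Let $a_k,d_k,\gamma\ge0$ and $b_k\in[0,1]$, with $\sum b_k=\infty$ and $\sum d_k<\infty$. If $a_{k+1}\le(1-b_k)a_k+b_k\gamma+d_k$ for all large $k$, then $\limsup a_k\le\gamma$.*

This is the usual form of the lemma, applied to $\max\{a_k-\gamma,0\}$. The next facts are also standard.

**Lemma 2.2** *Let $r,s>0$ and $x,x'\in H$. Put $a=Ax-Ax'$ and $b=b_r(x)-b_r(x')$. Then*

$$\|T_rx-T_rx'\|^2\le\|x-x'\|^2-q(r)\|a\|^2-r^2\|b\|^2-2r\big(\langle a,x-x'\rangle-\|a\|^2\big), \tag{2.2}$$

$$\|x-T_rx\|\le\max\{1,r/s\}\,\|x-T_sx\|. \tag{2.3}$$

*Proof.* For (2.2), take squared norms in $x-x'-ra=T_rx-T_rx'+rb$ and use the monotonicity of $B$. For (2.3), put $u=x-T_rx$ and $v=x-T_sx$. Monotonicity of $B$ gives $\langle u-(r/s)v,u-v\rangle\le0$. Hence $(\|u\|-\|v\|)(\|u\|-(r/s)\|v\|)\le0$. □

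In particular, $T_r$ is nonexpansive for $r\le2$, the function $\rho$ is $2$-Lipschitz, and for every $r>0$,

$$\|T_rx\|^2\le\|x\|^2-q(r)\|Ax\|^2-\|x-T_rx-rAx\|^2. \tag{2.4}$$

From (2.3), and from (2.4) with $r=1$, we get, respectively,

$$\rho(T_rx)\le(3+2r)\rho(x),\qquad \|Ax\|^2\le2\|x\|\rho(x). \tag{2.5}$$

The next lemma moves the term $q(r)\|Ax\|^2$ in (2.4) from the start of a short step to its end. There it can compensate for a following long step.

**Lemma 2.3** *For each compact interval $[r',r'']\subset(0,2)$, there is $\kappa>0$ such that, for all $r\in[r',r'']$ and $x\ne0$,*

$$\|T_rx\|^2+q(r)\|AT_rx\|^2\le\|x\|^2-\kappa\frac{\rho(x)^4}{\|x\|^2}.$$

*Proof.* Put $y=T_rx$, $a=Ax$, $b=b_r(x)$ and $d=a-Ay$, so that $x-y=r(a+b)$. Set

$$\lambda=\frac{2-r}{r},\qquad w=b-\lambda d,\qquad \sigma=\langle a,x\rangle-\|a\|^2,\qquad \tau=\langle d,x-y\rangle-\|d\|^2.$$

Both $\sigma$ and $\tau$ are nonnegative. Since $\langle a,d\rangle=(\tau+\|d\|^2)/r-\langle b,d\rangle$, we have

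$$\|a\|^2-\|Ay\|^2=\frac{2\tau}{r}+\lambda\|d\|^2-2\langle b,d\rangle=\frac{2\tau}{r}-\lambda\|d\|^2-2\langle w,d\rangle. \tag{2.6}$$

Let $\Delta=\|x\|^2-\|y\|^2-q(r)\|Ay\|^2$. By (2.2) with $x'=0$, (2.6) and $q(r)=r^2\lambda$,

$$\begin{aligned}\Delta&\ge q(r)\big(\|a\|^2-\|Ay\|^2\big)+r^2\|b\|^2+2r\sigma\\&=r^2\|w\|^2+2(2-r)\tau+2r\sigma.\end{aligned} \tag{2.7}$$

Next, $\langle Ay,y\rangle\ge\|Ay\|^2$ and $\langle b,y\rangle\ge0$. Therefore

$$\begin{aligned}\langle a,x-y\rangle&=\sigma+\|a\|^2-\langle Ay,y\rangle-\langle d,y\rangle\le\sigma+\|a\|^2-\|Ay\|^2+\langle w,y\rangle/\lambda,\\ \langle b,x-y\rangle&=\lambda(\tau+\|d\|^2)+\langle w,x-y\rangle.\end{aligned}$$

When we add these relations and insert (2.6), the terms with $\|d\|^2$ cancel:

$$\|x-y\|^2/r\le\sigma+(\lambda+2/r)\tau+\langle w,\,x-y-2d+y/\lambda\rangle.$$

Here $\|y\|\le\|x\|$, $\|d\|\le2\|x\|$ and $0\le\Delta\le\|x\|^2$. So (2.7) gives $\|x-y\|^2\le C\|x\|\sqrt\Delta$, where $C$ depends only on $r'$ and $r''$. Finally, $\rho(x)\le\max\{1,1/r\}\|x-y\|$ by (2.3). □

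For a fixed $c\in(0,2)$, put $T=T_c$, $g=I-T$ and $\nu=q(c)/9$. In the notation of (2.2) with $r=c$, we have $g(x)-g(x')=c(a+b)$. Hence $\|a\|^2+\|g(x)-g(x')\|^2\le9\|a\|^2+2c^2\|b\|^2$, and so

$$\|Tx-Tx'\|^2+\nu\big(\|Ax-Ax'\|^2+\|g(x)-g(x')\|^2\big)\le\|x-x'\|^2. \tag{2.8}$$

Taking $x'=Tx$ shows that $\|g(T^jx)\|$ is nonincreasing in $j$. We also need to compare the residuals of two different orbits. It is essential that $\|g(x')\|^2$ has coefficient $1$ below.

**Lemma 2.4** *Let $0<c<2$, $x,x'\in H$, $\delta=\|x-x'\|$ and $N\ge1$. Then*

$$\|g(T^Nx)\|^2\le\|g(x')\|^2+\frac{8\delta\|g(x')\|+6\delta^2/\nu}{N+1}.$$

*Proof.* Put $h_j=g(T^jx')$ and $u_j=T^jx-T^jx'$, so that $g(T^jx)=h_j+u_j-u_{j+1}$. By (2.8),

$$\|u_j\|\le\delta,\qquad \sum_{j\ge0}\|u_j-u_{j+1}\|^2\le\frac{\delta^2}{\nu},\qquad \|h_j\|^2\le\|h_0\|^2-\nu\sum_{i=1}^j\|h_i-h_{i-1}\|^2.$$

Let $M=N(N+1)/2$ and $\xi_i=(N-i)\|h_i-h_{i-1}\|$. The last inequality yields

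$$\sum_{j=0}^{N-1}(N-j)\|h_j\|^2\le M\|h_0\|^2-\frac\nu2\sum_{i=1}^N\xi_i^2.$$

Summation by parts gives

$$\begin{aligned}\sum_{j=0}^{N-1}(N-j)\langle h_j,u_j-u_{j+1}\rangle&=N\langle h_0,u_0\rangle+\sum_{i=1}^N\big\langle(N-i)(h_i-h_{i-1})-h_{i-1},u_i\big\rangle\\&\le2N\delta\|h_0\|+\delta\sum_{i=1}^N\xi_i.\end{aligned}$$

Since $2\delta\xi_i-\nu\xi_i^2/2\le2\delta^2/\nu$, expanding the squares leads to

$$M\|g(T^Nx)\|^2\le\sum_{j=0}^{N-1}(N-j)\|g(T^jx)\|^2\le M\|h_0\|^2+4N\delta\|h_0\|+3N\delta^2/\nu.$$

Division by $M$ finishes the proof. □

Our last tool is a convergence criterion. For $\Lambda=0$, it is of the kind known for quasi-nonexpansive operators; compare Maingé [12]. The additional term lets $S_k$ increase the distance to the solution.

**Proposition 2.1** *Let $\Lambda:H\to H$ be Lipschitz continuous, with $\|\Lambda x\|^2\le C_0\|x\|\rho(x)$ for all $x$, and put $V(x)=\|x\|^2+\|\Lambda x\|^2$. Let $S_k:H\to H$ satisfy $S_k0=0$ and, for some $\kappa>0$,*

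$$V(S_kx)\le V(x)-\kappa\frac{\rho(S_kx)^4}{\|x\|^2}\qquad(x\ne0,\ k\ge1). \tag{2.9}$$

*Then, under* (t) *and* (e), *the sequences defined by $y^k=x^k-t_kFx^k+e^k$ and $x^{k+1}=S_ky^k$ converge strongly to $0$.*

*Proof.* Choose $\mu>0$ with $\eta\|x\|^2\ge2\mu V(x)$ for all $x$, and fix $\varepsilon\in(0,\mu]$. We claim that there is $C_\varepsilon>0$ with

$$-2\langle F(0),x\rangle\le\eta\|x\|^2+\varepsilon+C_\varepsilon\rho(x)\quad\forall x\in H. \tag{2.10}$$

Otherwise, there are points $u_n$ with $-2\langle F(0),u_n\rangle>\eta\|u_n\|^2+\varepsilon+n\rho(u_n)$. They are bounded, and $\rho(u_n)\to0$. Let $u$ be a weak cluster point. Since $T_1$ is nonexpansive, $I-T_1$ is demiclosed [5], and so $u\in\Gamma$. But $\langle F(0),u\rangle\le-\varepsilon/2$, contrary to (1.2).

For $k\ge2$, put

$$v_k=V(y^{k-1}),\qquad s_k=(1+v_k)^{1/2},\qquad \xi_k=\big(\rho(x^k)/s_k\big)^{1/2},\qquad \theta_k=t_k+\|e^k\|.$$

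By (2.9), $V(x^k)\le v_k-\kappa s_k^2\xi_k^8$. It follows that

$$\|x^k\|\le s_k,\qquad \xi_k\le\sqrt2,\qquad \|y^k-x^k\|\le C\theta_ks_k,\qquad \|\Lambda x^k\|+\rho(x^k)\le Cs_k\xi_k.$$

From now on, constants may depend on $\varepsilon$ but not on $k$. Strong monotonicity of $F$, (2.10) and the Lipschitz continuity of $\Lambda$ give

$$\begin{aligned}\|y^k\|^2&\le(1-\eta t_k)\|x^k\|^2+\varepsilon t_k+Cs_k^2\big(\theta_k\xi_k+\theta_k^2+\|e^k\|\big),\\ \|\Lambda y^k\|^2&\le\|\Lambda x^k\|^2+Cs_k^2\big(\theta_k\xi_k+\theta_k^2\big).\end{aligned}$$

For large $k$, we have $1-2\mu t_k\ge1/2$ and $\theta_k\le1$. Adding the two estimates and then using Young's inequality, we obtain

$$\begin{aligned}v_{k+1}&\le(1-2\mu t_k)v_k+\varepsilon t_k+s_k^2\Big[C\big(\theta_k\xi_k+\theta_k^2+\|e^k\|\big)-\frac\kappa2\xi_k^8\Big]\\&\le(1-2\mu t_k)v_k+\varepsilon t_k+C\big(\theta_k^{8/7}+\|e^k\|\big)(1+v_k).\end{aligned}$$

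By (t) and (e), there are summable $d_k\ge0$ with $C(\theta_k^{8/7}+\|e^k\|)\le\varepsilon t_k+d_k$ for large $k$. Thus, eventually,

$$v_{k+1}\le(1-\mu t_k)v_k+2\varepsilon t_k+d_k(1+v_k).$$

This implies $\max\{v_{k+1},2\}\le(1+2d_k)\max\{v_k,2\}$, so $\{v_k\}$ is bounded. Lemma 2.1 now gives $\limsup v_k\le2\varepsilon/\mu$. As $\varepsilon$ was arbitrary, $v_k\to0$. Both $\|x^k\|^2$ and $\|y^{k-1}\|^2$ are at most $v_k$. □

## 3. Main Results

We begin with method (1.4).

**Theorem 3.1** *Let $c>0$ and $\emptyset\ne\mathcal R\subset(0,\infty)$. The pair $(c,\mathcal R)$ is $1$-admissible if and only if both of the following hold:*

(i) *$(c-\alpha)^2+(r-\alpha)^2\le2\alpha^2$ for every $r\in\mathcal R$;*

(ii) *if $c=2\alpha$, then $\inf\mathcal R>0$ and $\sup\mathcal R<2\alpha$.*

*Proof.* Under (2.1), condition (i) reads $q(c)+q(r)\ge0$. It implies $c,r\le1+\sqrt2$.

*Sufficiency.* Let $r\in\mathcal R$, $x\ne0$, $y=T_cx$ and $z=T_ry$. We verify (2.9), with $\Lambda$ and $\kappa$ independent of $r$.

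If $c<2$, then (2.4), condition (i) and Lemma 2.3 give

$$\|z\|^2\le\|y\|^2-q(r)\|Ay\|^2\le\|y\|^2+q(c)\|Ay\|^2\le\|x\|^2-\kappa\frac{\rho(x)^4}{\|x\|^2}.$$

Since $\rho(z)\le C\rho(x)$ by (2.5), Proposition 2.1 applies with $\Lambda=0$.

If $c\ge2$, then $\mathcal R$ lies in a compact subinterval of $(0,2)$. This follows from (i) for $c>2$ and from (ii) for $c=2$. Take $\Lambda=\sqrt{-q(c)}\,A$, which is permitted by (2.5). By (2.4) and $-q(c)\le1$, we have $\|y\|^2\le V(x)\le2\|x\|^2$. For $y\ne0$, condition (i) and Lemma 2.3 give

$$V(z)\le\|z\|^2+q(r)\|Az\|^2\le\|y\|^2-\kappa\frac{\rho(y)^4}{\|y\|^2}\le V(x)-\kappa\frac{\rho(y)^4}{2\|x\|^2}.$$

The resulting inequality is trivial for $y=0$. As $\rho(z)\le C\rho(y)$, Proposition 2.1 applies again.

*Necessity.* Regard $H=\mathbb C$ as a real plane. Take $B=0$, $e^k=0$ and $Ax=\zeta x$, where $\operatorname{Re}\zeta=|\zeta|^2=s\in(0,1]$. Then $A$ is $1$-inverse strongly monotone, $\Gamma=\{0\}$, and

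$$|T_rx|^2=(1-q(r)s)|x|^2. \tag{3.1}$$

Suppose that (i) fails for some $r\in\mathcal R$. Then $(1-q(c)s)(1-q(r)s)>1$ for small $s$. With $F=I$, $r_k=r$ and $x^1\ne0$, we get $|x^k|\to\infty$ for every sequence satisfying (t).

Suppose that (i) holds and (ii) fails. Then $c=2$ and $\mathcal R\subset(0,2]$, and we can choose $r_0\in\{0,2\}$ and $r_k\in\mathcal R$ with $\sum|r_k-r_0|<\infty$. Take $\zeta=1$ if $r_0=0$, and $\zeta=(1-i)/2$ if $r_0=2$. In both cases, $(1-r_0\zeta)(1-2\zeta)=-1$.

Let $Fx=x-1$ and $x^1=0$. Put $t_k=1/(k+1)$ for odd $k$ and $t_k=2^{-k}$ for even $k$. Then $|x^k|\le1$ for all $k$, and the numbers $|x^{k+1}+(1-t_k)x^k+t_k|$ are summable. Hence, for odd $k$,

$$|x^{k+2}-1|\le(1-t_k)|x^k-1|+d_k$$

with summable $d_k$. By Lemma 2.1, the odd iterates tend to $1\notin\Gamma$. □

**Remarks 1**

1.1. For $0<c<2\alpha$, the theorem allows every sequence with

$$0<r_k\le\alpha+\sqrt{\alpha^2+c(2\alpha-c)}.$$

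This bound always exceeds $2\alpha$. As in [2], the sequence may oscillate or be summable.

1.2. The choice $Fx=x-u$ gives the Halpern-type method (1.9) of [2], with limit $P_\Gamma u$. The choice $F=I-f$ gives a viscosity method for any contraction $f$. By Proposition 2.1, the points $y^k$ have the same limit. Hence the form $y^{k+1}=(I-t_k F)T_{r_k}T_cy^k+e^k$ is covered as well, after a shift of indices.

For $m=1$, the proof shows that problems in the plane with $B=0$ determine the admissible range. For large $m$, they no longer do.

**Theorem 3.2** *Let $0<c<2\alpha$. There are $\gamma_1,\gamma_2>0$, depending only on $c/\alpha$, such that the following hold for every $m\ge1$.*

(i) *The pair $\big(c,(0,\gamma_1\alpha m^{2/5}]\big)$ is $m$-admissible.*

(ii) *For each $r\ge\gamma_2\alpha m^{2/5}$, there are a finite-dimensional problem* (1.1) *with linear $A,B$ and $\Gamma=\{0\}$, and a point $x^1$, with the following property. Method* (1.5) *with $r_k=r$, $F=I$ and $e^k=0$ gives $\|x^k\|\to\infty$ for every sequence satisfying* (t).

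(iii) *If only problems with $B=0$ are considered, then $(c,\mathcal R)$ is $m$-admissible if and only if*

$$\sup\mathcal R\le\alpha+\sqrt{\alpha^2+mc(2\alpha-c)}.$$

*Proof.* In this proof, $C$ and the constants in $O(\cdot)$ depend only on $c$, while $C_m$ may also depend on $m$. In parts (i) and (iii), for $x\neq0$, we write

$$x_j=T^jx,\qquad a_j=Ax_j,\qquad g_j=g(x_j),\qquad z=T_rx_m.$$

(i) Let $0<r\le R:=\gamma m^{2/5}$, where $\gamma\in(0,1]$ will be chosen below. If $R\le2$, then $\|z\|\le\|Tx\|$ and $\rho(z)\le C_m\rho(x)$. So Lemma 2.3 gives (2.9) with $\Lambda=0$.

Now let $R>2$, which forces $m\ge2$. Put $N=\lfloor m/2\rfloor$, $W=m^{6/5}$ and

$$D=\sum_{j=0}^{m-1}\big(\|a_j\|^2+\|g_j\|^2\big),\qquad E=\sum_{j=N}^{m-1}\|a_{j+1}-a_j\|^2.$$

Apply (2.8) to the pairs $(x_j,0)$ and $(x_j,x_{j+1})$. Since $\|g_j\|$ is nonincreasing, we get

$$\|x_m\|^2\le\|x\|^2-\nu D,\qquad \|g_m\|^2+\nu E\le\|g_N\|^2\le2D/m. \tag{3.2}$$

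Some index $l\in[N,m-1]$ satisfies $\|a_l\|^2\le2D/m$. Telescoping from $l$ to $m$, and using the Cauchy-Schwarz inequality and (3.2), we find

$$\|a_m\|^2\le2D/m+2\sqrt{DE}+E\le CD/m+2\sqrt{DE}. \tag{3.3}$$

By (2.3), the long step satisfies

$$\|z-x_m\|\le(R/c)\|g_m\|. \tag{3.4}$$

Expanding the last square in (2.4) shows that $\|z\|^2\le\|x_m\|^2+2r\|a_m\|\|z-x_m\|$. Together with (3.2)-(3.4), this gives

$$\begin{aligned}\|z\|^2&\le\|x\|^2-\nu D+CR^2\big(D/m+m^{-1/2}D^{3/4}E^{1/4}\big)\\&\le\|x\|^2-\nu D+C\gamma^2(D+WE).\end{aligned} \tag{3.5}$$

The second line uses $R^2/m\le\gamma^2$ and $R^2m^{-1/2}=\gamma^2W^{1/4}$.

Next, apply Lemma 2.4 to the points $z$ and $x_m$. By (3.4), (3.2) and $WR^2/m^2=\gamma^2$,

$$\begin{aligned}W\|g(T^Nz)\|^2&\le W\|g_m\|^2+CWR^2\|g_m\|^2/m\\&\le W\|g(T^Nx)\|^2-\nu WE+C\gamma^2D.\end{aligned} \tag{3.6}$$

Take $\Lambda x=\sqrt W\,g(T^Nx)$. This operator is Lipschitz continuous, and $\|\Lambda x\|\le\sqrt W\|g(x)\|\le2\sqrt W\rho(x)$. So it is permitted in Proposition 2.1. Adding (3.5) and (3.6), we obtain

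$$V(z)\le V(x)-(\nu-C\gamma^2)(D+WE).$$

Choose $\gamma=\gamma_1$ so that $C\gamma_1^2\le\nu/2$. Then $V(z)\le V(x)-\nu\|g(x)\|^2/2$. By (2.5) and (2.3), $\rho(z)\le C_m\|g(x)\|$. Since also $\|g(x)\|\le2\|x\|$, inequality (2.9) follows uniformly in $r\in(0,R]$. This proves (i).

(ii) We construct a problem in which $T_c^{\,m}$ is close to a unimodular multiple of $I$, while $T_r$ expands one direction by a larger amount.

Let $\varepsilon\in(0,1)$, to be fixed in terms of $c$ alone, and let $r\ge\varepsilon^{-4}m^{2/5}$. Put

$$\theta=r^{-1/2},\qquad \omega=\theta^3/\varepsilon,\qquad n=\lceil m\theta^3\rceil\le m.$$

Since $\theta\le\varepsilon^2$ and $m\theta^5\le\varepsilon^{10}$, we have

$$r\omega=\theta/\varepsilon\le1,\qquad (r\omega)^2\le\theta,\qquad m\omega^2\le\theta. \tag{3.7}$$

Let $H=\mathbb C^n$, with the real part of the usual inner product. Let $P$ be the orthogonal projection onto the complex line through $(1,\dots,1)$. Define

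$$K=i\operatorname{diag}\Big(\omega+\frac{2\pi l}{cm}\Big)_{l=0}^{n-1},\qquad \zeta=\frac{1+ir}{1+r^2},\qquad \beta=\operatorname{Im}\zeta,$$

$$A=\zeta P,\qquad B=K-i\beta P.$$

As $\operatorname{Re}\zeta=|\zeta|^2$, the operator $A$ is $1$-inverse strongly monotone. The operator $B$ is skew-Hermitian, hence maximal monotone. Also $\beta\le|\zeta|\le1/r$.

The sum $G=A+B=K+|\zeta|^2P$ has positive definite imaginary part, so $\Gamma=\{0\}$. In operator norm, both $K$ and $G$ equal $i\omega I+O(\theta^3)$, and thus they are $O(\omega)$. With $J_s=(I+sB)^{-1}$, we have $\|J_s\|\le1$ and $T_s=I-sJ_sG$.

*The long step.* We have $rB=-iP+O(r\omega)$. The resolvent identity gives $J_r=(I-iP)^{-1}+O(r\omega)$. Since $rG=ir\omega I+O(\theta)$, it follows from (3.7) that

$$T_r=Q+O(\theta),\qquad Q:=I-\frac{i\theta}{\varepsilon}(I-iP)^{-1}. \tag{3.8}$$

*The short steps.* We compare $T=T_c$ with the unitary matrix $U=e^{-cK}$, for which $U^m=e^{-icm\omega}I$. The estimate follows the pattern of Kato's smooth perturbation method [11]. From $J_c=I-cBJ_c$ and $U=I-cK+O(\omega^2)$, we get

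$$T-U=PX+O(\omega^2),\qquad X=-c\bar\zeta A-ic^2\beta J_cG.$$

In particular, $\|Xv\|\le C\theta^2(\|Av\|+\omega\|v\|)$ for all $v$.

Put $\delta=\|T^m-U^m\|$, and let $x,y$ be unit vectors. By (2.4),

$$q(c)\sum_{j=0}^{m-1}\|AT^jx\|^2\le1-\|T^mx\|^2\le2\delta.$$

With (3.7), this gives $\sum_{j=0}^{m-1}\|XT^jx\|^2\le C\theta^4(\delta+\theta)$. Since $n\le m$, the discrete Parseval identity yields

$$\sum_{j=0}^{m-1}\|PU^{-j}y\|^2=\frac1n\sum_{j=0}^{m-1}\Big|\sum_{l=0}^{n-1}y_le^{2\pi ilj/m}\Big|^2=\frac mn\le\theta^{-3}.$$

Now use $T^m-U^m=\sum_{j=0}^{m-1}U^{m-1-j}(T-U)T^j$ and the Cauchy-Schwarz inequality:

$$|\langle(T^m-U^m)x,y\rangle|\le Cm\omega^2+C\theta^{1/2}(\delta+\theta)^{1/2}.$$

Taking the supremum over $x,y$, we get $\delta\le C\theta+\delta/2$. Therefore

$$e^{icm\omega}T^m=I+O(\theta). \tag{3.9}$$

*An unstable eigenvalue.* By (3.8) and (3.9),

$$e^{icm\omega}T_rT^m=Q+Z,\qquad \|Z\|\le C_1\theta,$$

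where $C_1$ depends only on $c$. Fix $\varepsilon$ with $4C_1\varepsilon<1$, and put $\gamma_2=\varepsilon^{-4}$.

The matrix $Q$ is normal. Its eigenvalues are $\lambda=1+(1-i)\theta/(2\varepsilon)$ and, if $n>1$, the number $1-i\theta/\varepsilon$. The distance between them is $\theta/(\sqrt2\,\varepsilon)$. So, on the circle with centre $\lambda$ and radius $\theta/(4\varepsilon)$, the resolvent of $Q$ has norm at most $4\varepsilon/\theta$. Hence no matrix $Q+sZ$ with $0\le s\le1$ has an eigenvalue on this circle.

By continuity of eigenvalues, $Q+Z$ has an eigenvalue inside the circle, and its real part exceeds $1$. Thus $T_rT^m$ has an eigenvalue $\lambda'$ with $|\lambda'|>1$. If $x^1$ is a corresponding eigenvector, then $x^{k+1}=\lambda'(1-t_k)x^k$. Consequently, $\|x^k\|\to\infty$.

(iii) The stated bound means that $mq(c)+q(r)\ge0$ for all $r\in\mathcal R$. If it fails for some $r$, then $(1-q(c)s)^m(1-q(r)s)>1$ for small $s>0$, and example (3.1) gives divergence.

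Suppose that it holds. For $B=0$, we have $g=cA$, so $\|a_j\|$ is nonincreasing. Apply (2.4) to the first $m-1$ short steps and to the step $T_r$, and Lemma 2.3 to the last short step. As $\|x_{m-1}\|\le\|x\|$, we get

$$\|z\|^2\le\|x\|^2-\big(mq(c)+q(r)\big)\|a_m\|^2-\kappa\frac{\rho(x_{m-1})^4}{\|x\|^2}.$$

This is also true when $x_{m-1}=0$. Since $\rho(z)\le C_m\rho(x_{m-1})$, Proposition 2.1 applies with $\Lambda=0$. □

**Remarks 2**

2.1. For fixed $c/\alpha\in(0,2)$ and large $R/\alpha$, parts (i) and (ii) say that the number of short steps needed to allow all $r_k\in(0,R]$ has order $(R/\alpha)^{5/2}$. For $B=0$, the order is $(R/\alpha)^2$.

2.2. The operators in part (ii) are not subdifferentials. So that part makes no claim about convex minimization.

## 4. Numerical examples

The values below come from closed formulas. We take $\alpha=c=1$, $m=1$ and $B=0$.

First, let $H=\mathbb C$, $Ax=\zeta x$, $F=I$ and $e^k=0$. With $r_k=r$, method (1.4) gives $|x^{k+1}|=(1-t_k)\varrho\,|x^k|$, where $\varrho=|1-\zeta|\,|1-r\zeta|$.

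Table 1: The factor $\varrho$.

| $r$ | $1$ | $2$ | $1+\sqrt2$ | $2.5$ |
|---|---|---|---|---|
| $\zeta=0.1$ | 0.8100 | 0.7200 | 0.6827 | 0.6750 |
| $\zeta=0.1+0.3i$ | 0.9000 | 0.9487 | 0.9950 | 1.0062 |

Longer steps speed up the first problem and slow down the second. The second problem diverges at $r=2.5$, just outside the disc (1.6).

Next, let $H=\mathbb R$, and let $A$ be the projection onto $[-1,1]$. For $1<x<2$, we have $T_rT_1x=(1-r)(x-1)$. Thus $T_rT_1$ is not nonexpansive for any $r>2$, although Theorem 3.1 gives convergence up to $r=1+\sqrt2$. Convergence theorems for nonexpansive operators therefore do not cover this range, even when applied to the composition.

## 5. Conclusion

For the method of Anh and Hoai, we have described all pairs $(c,\mathcal R)$ that guarantee strong convergence for every problem and every sequence $\{r_k\}\subset\mathcal R$ under (t) and (e). They are given by the closed disc (1.6), with one further restriction when $c=2\alpha$. With $m$ steps of a fixed size $c\in(0,2\alpha)$ per iteration, the admissible range of the remaining step grows like $m^{2/5}$. We have not determined the best constants in this estimate, and we have not treated the averaged scheme of [2, Theorem 3.2].
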